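# Transfer Learning from Rough and Unreliable Sources: Minimax Rates and the Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gao and Klusowski measure the unreliability of a source distribution by its ambiguity level. For rough source regression functions, their upper and lower bounds on the excess risk differ polynomially. We show that in general neither bound is the minimax rate. Ambiguity is amplified by the ratio of the source's estimation error to its signal, because small unreliable regions can imitate a reliable source of the opposite sign. We determine the resulting rate up to logarithmic factors and a remainder equal to the cost of misclassifying one target neighborhood. A tuning-free classifier attains it by peeling off strong source signals before averaging weak ones, whereas nearest-neighbor voting on the source is polynomially suboptimal. We also settle whether the threshold of the Transfer Around Boundary classifier can be learned from data. Above an explicit risk level, adaptation costs only logarithmic factors. Below it, every procedure can be forced to pay a polynomial price, which our classifier matches.

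## 1. Introduction

A large source sample is valuable because weak signals become visible when many labels are averaged. Averaging is also what makes an unreliable source dangerous: a strong wrong signal on a small region can outweigh a weak correct signal on a large one. This paper asks how much of that damage is unavoidable, and whether the rest can be avoided without knowing anything about the two distributions.

We observe $n_Q$ labeled points from a target distribution $Q$ and $n_P$ from a source distribution $P$. Labels take values in $\{-1,1\}$, and the regression functions are
$$f(x)=\mathbb E_Q[Y\mid X=x],\qquad g(x)=\mathbb E_P[Y\mid X=x].$$
The excess risk of a classifier $h$ is $\mathcal E_Q(h)=\int |f|\,\mathbf 1\{hf<0\}\,dQ_X$.

Call the source reliable at $x$ if $\operatorname{sgn}(f(x))g(x)\ge C_\gamma|f(x)|^\gamma$. The *ambiguity level* $\varepsilon(z)$ of Fan, Gao and Klusowski (2025), hereafter FGK, bounds the risk carried by the unreliable points with $|f|\le z$. Their Transfer Around Boundary (TAB) classifier follows a target estimate $\hat f$ where $|\hat f|$ exceeds a threshold $\tau$, and follows a source classifier elsewhere.

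### 1.1. Related Literature

Let $f$ and $g$ have Hölder exponents $\beta$ and $\beta_P$ in dimension $d$, and let $\alpha$ be the margin exponent. Three scales appear throughout:
$$\delta_Q=n_Q^{-\frac{\beta}{2\beta+d}},\qquad \delta_P=n_P^{-\frac{\beta_P}{2\beta_P+d}},\qquad \rho=n_P^{-\frac{\beta}{2\gamma\beta+d}}.$$
For an everywhere reliable source, Cai and Wei (2021) obtained the minimax rate $(\rho\wedge\delta_Q)^{1+\alpha}$. Liu, Li and Shang (2020) showed that this rate does not depend on $\beta_P$ when $\beta_P\le\gamma\beta$, which we call the *rough regime*. Reeve, Cannings and Samworth (2021) allow different Bayes classifiers, provided $g$ is uniformly close to a piecewise transformation of $f$.

The closest work is FGK. They obtain nearly matching bounds when the source is smooth, lies in a band around an informative curve, or has a strong signal everywhere. For the general rough regime, Section A.3 of their supplement gives, apart from logarithmic factors,
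$$\text{lower: }\ \big(\rho^{1+\alpha}+\varepsilon(\delta_Q)\big)\wedge\delta_Q^{1+\alpha},\qquad \text{upper: }\ \big(\rho^{(1+\alpha)\beta_P/(\gamma\beta)}+\varepsilon(\delta_Q)\big)\wedge\delta_Q^{1+\alpha}.\tag{1}$$
Their threshold depends on $\beta$. Choosing it by empirical risk minimization adds about $n_Q^{-(1+\alpha)/(2+\alpha)}$ to their bound. They ask whether that method, or Lepski's, preserves optimality.

Target data have been used to check a source-based predictor by Hanneke and Kpotufe (2019, 2024), Zhou (2026) and Chen and Feng (2026). Gaps between oracle and adaptive transfer rates are known for model selection (Hanneke, Kpotufe and Mahdaviyeh, 2023) and for multiple sources (Chakraborty and Maity, 2026). The gap found here involves one source and comes from unknown target smoothness.

Several ingredients of our arguments are borrowed. Moment matching follows Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). The obstruction to adaptation is a superefficiency argument in the spirit of Brown and Low (1996). Enlarging a neighborhood until its vote is significant appears in Balsubramani et al. (2019) and Cai and Wei (2021). Setting labeled regions aside is familiar from active learning (Locatelli, Carpentier and Kpotufe, 2017), and validating a local correction before accepting it appears in Globus-Harris, Kearns and Roth (2022).

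### 1.2. Main Contribution

We show that the rough regime is governed by the *effective ambiguity level*
$$\varepsilon^*(z)=\sup_{0<t\le z}\Big[t^{1+\alpha}\wedge\Big\{\rho^{1+\alpha}+\varepsilon(t)\Big(1+\frac{\delta_P}{t^\gamma}\Big)\Big\}\Big].$$
The summary below ignores logarithmic factors.

**Minimax Rate:** The minimax excess risk is $\varepsilon^*(\delta_Q)$, up to the additive term $\omega(\beta)=n_Q^{-(\beta+d)/(2\beta+d)}$. For $\varepsilon(z)=z^{1+a}$ with $\alpha\le a<d/\beta$ and $\gamma\le1+a$, that term is negligible and the rate is
$$\big(\rho^{1+\alpha}+\delta_Q^{1+a}+\delta_P\,\delta_Q^{1+a-\gamma}\big)\wedge\delta_Q^{1+\alpha}.\tag{2}$$
The product term is new. It shows that source smoothness, which is irrelevant in this regime for a reliable source, matters for an unreliable one.

**Optimal Use of the Source:** Our peeling classifier has amplification factor $\delta_P/t^\gamma$ and knows none of the parameters. For $\beta_P>0$, nearest-neighbor TAB can suffer this factor raised to the power $(2\beta_P+d)/(\beta_P+d)>1$, whatever its number of neighbors and threshold.

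**Cost of Adaptation:** We replace the TAB threshold by a sequence of tests. Combined with peeling, this gives the risk
$$\inf_{u\ge\delta_Q}\Big\{\varepsilon^*(u)+\frac1{n_Qu}\Big\},$$
which is the minimax rate whenever $\varepsilon^*(\delta_Q)$ dominates $\omega(\beta)$. Otherwise, the second term is in general unavoidable. With abundant source data and $a>d/\beta$, knowledge of $\beta$ permits the rate $n_Q^{-(1+a)/(2+d/\beta)}$, while the optimal adaptive rate is $n_Q^{-(1+a)/(2+a)}$.

### 1.3. Notation and Organization

Let $n_P,n_Q\ge2$, $N=n_P+n_Q$ and $\ell=\log N$. We assume that $N$ exceeds a sufficiently large constant. Distances use the supremum norm, $B(x,r)$ is a closed ball, and $\lambda$ is Lebesgue measure. For sets of covariates we write $P,Q$ in place of $P_X,Q_X$.

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend on the fixed model parameters but not on $n_P$, $n_Q$ or $\varepsilon$. We write $\approx$ for equality up to constants and powers of $\ell$.

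Section 2 describes the model. Section 3 gives an oracle inequality for arbitrary learners, and Section 4 establishes the non-parametric rates. Proofs are in the appendices.

## 2. Model

### 2.1. Problem Formulation

The samples $\mathcal D_Q$ and $\mathcal D_P$ are independent, and each is i.i.d. Fix $\alpha\ge0$, $\gamma>0$, $\beta\in(0,1]$ and $\beta_P\in[0,1]$ with $\alpha\beta<d$ and $\beta_P\le\gamma\beta$.

**Assumption 1 (Margin).** $Q(0<|f|\le t)\le C_\alpha t^\alpha$ for all $t>0$.

**Condition 1 (Strong Density).** $P_X$ and $Q_X$ have a common support $\Omega\subset[0,1]^d$, on which their densities lie in $[p_-,p_+]\subset(0,\infty)$. Moreover, $\lambda(B(x,r)\cap\Omega)\ge c_\Omega r^d$ for $x\in\Omega$ and $r\le1$.

**Condition 2 (Smoothness).** For $x,x'\in\Omega$,
$$|f(x)-f(x')|\le C_\beta\|x-x'\|^\beta,\qquad |g(x)-g(x')|\le C_P\|x-x'\|^{\beta_P}.$$

Taking $\beta_P=0$ and $C_P=2$ leaves $g$ unrestricted. For lower bounds we suppose that $p_-\le1$, $p_+\ge2$, and $c_\Omega$ is at most a small constant depending on $d$.

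### 2.2. Source Data Ambiguity

The unreliable region is $\Omega^-=\{x\in\Omega:\operatorname{sgn}(f(x))g(x)<C_\gamma|f(x)|^\gamma\}$.

**Assumption 2 (Ambiguity Level).** For a nondecreasing function $\varepsilon\ge0$ and all $z>0$,
$$\int_{\Omega^-}|f|\,\mathbf 1\{|f|\le z\}\,dQ\le\varepsilon(z).$$

Let $\Pi(\beta,\varepsilon)$ be the class of pairs $(Q,P)$ satisfying these assumptions and conditions. Up to normalization, it is the class $\Pi^{NP}$ of FGK with a common support. For any class $\Pi$, put
$$\mathcal R(\Pi)=\inf_{\hat h}\sup_{(Q,P)\in\Pi}\mathbb E\,\mathcal E_Q(\hat h).$$

**Definition 1 (Effective Ambiguity).** Let $H(t)=\varepsilon(t)(1+\delta_Pt^{-\gamma})$ and $\varphi(t)=t^{1+\alpha}\wedge\{\rho^{1+\alpha}+H(t)\}$. Define
$$\varepsilon^*(z)=\sup_{0<t\le z}\varphi(t),\qquad \Psi(z)=\inf_{u\ge z}\Big\{\varepsilon^*(u)+\frac1{n_Qu}\Big\}.$$

Note that $\omega(\beta)=\delta_Q^{1+d/\beta}=1/(n_Q\delta_Q)$. This is the cost of misclassifying one ball of radius $\delta_Q^{1/\beta}$ on which $|f|\asymp\delta_Q$. In particular,
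$$\varepsilon^*(\delta_Q)\le\Psi(\delta_Q)\le\varepsilon^*(\delta_Q)+\omega(\beta).\tag{3}$$
We call $\varepsilon$ *doubling* if $\varepsilon(2z)\le C\varepsilon(z)$ for all $z$, with $C$ fixed. In that case $\varepsilon^*$ and $\Psi$ are doubling too.

### 2.3. On the Effective Ambiguity Level

**Example 1 (No Amplification).** If $\varepsilon\equiv0$, then $\varepsilon^*(z)=(z\wedge\rho)^{1+\alpha}$. If $\beta_P=\gamma\beta$, then $\delta_P=\rho^\gamma$ and $\varepsilon^*(z)\asymp z^{1+\alpha}\wedge(\rho^{1+\alpha}+\varepsilon(z))$. These cases give the previously known rates.

**Example 2 (Polynomial Ambiguity).** If $\varepsilon(z)=z^{1+a}$ and $\gamma\le1+a$, then $\varphi$ is increasing and $\varepsilon^*(\delta_Q)$ equals (2).

**Example 3 (Small Total Ambiguity).** If $\varepsilon\equiv\varepsilon_0$, then
$$\varepsilon^*(z)\asymp z^{1+\alpha}\wedge\Big\{\rho^{1+\alpha}+\varepsilon_0+(\varepsilon_0\delta_P)^{\frac{1+\alpha}{1+\alpha+\gamma}}\Big\}.$$
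For an unrestricted source $\delta_P=1$, so the cost is a fractional power of $\varepsilon_0$.

## 3. General Convergence Results

This section uses none of the assumptions or conditions of Section 2. Let $h$ be a source classifier, and let $\hat f$ be a target estimate with values in $[-1,1]$. Define
$$e_h(z)=\int|f|\,\mathbf 1\{hf<0,\ |f|\le z\}\,dQ,\qquad D(\tau)=\int|\hat f-f|\,\mathbf 1\{|\hat f-f|>\tau\}\,dQ.$$
The TAB classifier $h_\tau$ reverses $h$ on $\{-h\hat f>\tau\}$. The argument of FGK, recalled in Appendix A, gives
$$\mathcal E_Q(h_\tau)\le e_h(2\tau)+2D(\tau).\tag{4}$$

All our procedures use one test. Given a labeled sample and a set $A$, let $N_y(A)$ count the observations in $A$ with label $y$. The *sign test on $A$* returns $y$ if
$$\sqrt{N_y(A)}-\sqrt{N_{-y}(A)}>2\ell,$$
and is inconclusive if neither label qualifies.

**Definition 2 (Validated TAB).** For $1\le k\le\lceil\log_2N\rceil$, let $L_k=\{2^{-k}<-h\hat f\le2^{1-k}\}$. Take $n\le N$ target observations independent of $(h,\hat f)$, and relabel them as $-h(X_i)Y_i$. The classifier $\hat h_V$ reverses $h$ on exactly those layers $L_k$ where the sign test returns $+1$.

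**Theorem 1.** *For every $Q$, $h$ and $\hat f$, with probability at least $1-N^{-2}$, we have $\mathcal E_Q(\hat h_V)\le\mathcal E_Q(h)$ and*
$$\mathcal E_Q(\hat h_V)\le\inf_{\tau>0}\Big\{e_h(8\tau)+3D(\tau)+\frac{64\ell^2}{n\tau}\Big\}.$$

The first two terms are those of TAB with the best threshold. The third is the cost of validation, and it decreases in $\tau$ because large-margin mistakes are easier to detect.

No pointwise concentration of $\hat f$ is required. For example, $D(\tau)\le\|\hat f-f\|_{L^2(Q)}^2/\tau$. If $e_h(z)\lesssim z^{1+a}$, Theorem 1 therefore gives
$$\mathcal E_Q(\hat h_V)\lesssim\big(\|\hat f-f\|^2_{L^2(Q)}+\ell^2/n\big)^{\frac{1+a}{2+a}},$$
without knowledge of $a$ or of the accuracy of $\hat f$.

## 4. Applications in Non-parametric Classification

### 4.1. Peeling TAB Classifier

Let $J=\lceil\log_2n_P\rceil$ and $r_j=2^{j-J}$ for $1\le j\le J$. Split $\mathcal D_P$ into folds $0,\dots,J$ of size $\lfloor n_P/(J+1)\rfloor$.

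**Step I (Peeling).** Start from $U_0=[0,1]^d$. At stage $j$, for each $x\in U_{j-1}$, apply the sign test to fold $j$ on $B(x,r_j)\cap U_{j-1}$. If it returns $y$, the point $x$ is *settled* with label $y$. Let $U_j$ be the set still unsettled, and let $S_j^y$ be the set settled with label $y$ by the end of stage $j$.

**Step II (Voting).** Relabel the points of fold $0$ by $+1$ inside $S_j^y$ and by $-1$ outside it. Say that $y$ *wins at $(x,j)$* if the sign test on $B(x,r_j)$ then returns $+1$. The source classifier $\hat h^P(x)$ is the winner at the smallest $j$ that has one, and is $+1$ if there is none.

**Step III (Validation).** From half of $\mathcal D_Q$, compute the standard adaptive estimator $\hat f$ of Lemma 3. Apply Definition 2 with $h=\hat h^P$ and the other half. Call the result $\hat h_{PV}$.

Step I removes strong signals at small radii, before they can contaminate large neighborhoods. What remains of the unreliable region has amplitude about $\delta_P$ at most. It can therefore cancel a signal $t^\gamma$ only on a set about $\delta_P/t^\gamma$ times its own size. Step II labels the points whose neighbors have already been removed.

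**Theorem 2 (Source Error Profile).** *For $(Q,P)\in\Pi(\beta,\varepsilon)$, with probability at least $1-N^{-2}$,*
$$e_{\hat h^P}(z)\le\ell^C\varepsilon^*(2z)\qquad\text{for all }z>0.$$

### 4.2. Optimal Rate of Excess Risk

**Theorem 3 (Upper Bound).** *Uniformly over $\Pi(\beta,\varepsilon)$:*

1. *TAB with components $\hat h^P,\hat f$ and threshold $\tau=C_1\ell\delta_Q$, for a large constant $C_1$, satisfies $\mathbb E\,\mathcal E_Q(h_\tau)\le\ell^C\varepsilon^*(C\ell\delta_Q)$.*
2. *The tuning-free classifier satisfies $\mathbb E\,\mathcal E_Q(\hat h_{PV})\le\ell^C\Psi(C\ell\delta_Q)$.*

**Theorem 4 (Lower Bound).** *For every ambiguity level $\varepsilon$,*
$$\mathcal R(\Pi(\beta,\varepsilon))+\omega(\beta)\gtrsim\ell^{-2}\varepsilon^*(c\delta_Q).$$

For doubling $\varepsilon$, these theorems and (3) give
$$\mathcal R(\Pi(\beta,\varepsilon))+\omega(\beta)\ \approx\ \varepsilon^*(\delta_Q)+\omega(\beta)\ \approx\ \sup_{\Pi(\beta,\varepsilon)}\mathbb E\,\mathcal E_Q(\hat h_{PV})+\omega(\beta).$$

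**Corollary 1.** *Let $\varepsilon(z)=z^{1+a}$ with $\alpha\le a<d/\beta$ and $\gamma\le1+a$, and suppose $\log n_P\lesssim\log n_Q$. Up to logarithmic factors, the minimax rate is (2), and $\hat h_{PV}$ attains it.*

Indeed, (2) is at least $\delta_Q^{1+a}$, which exceeds $\omega(\beta)$ polynomially.

**Remark 1.** Some remainder is necessary in Theorem 4. Suppose $\beta_P>0$, $|f(x)|=t$ and $\operatorname{sgn}(f(x))g(x)<2^{-\gamma-1}C_\gamma t^\gamma$. By smoothness, $\Omega\cap B(x,ct^{\gamma/\beta_P})$ is unreliable, so $\varepsilon(2t)\gtrsim t^{1+\gamma d/\beta_P}$. For $\varepsilon(z)=z^{1+a}$ with $a>\gamma d/\beta_P$, the ambiguity therefore vanishes near zero once $C_\gamma$ is reduced. If $n_P$ is a large power of $n_Q$, Theorem 3 then gives the risk $\ell^C\rho^{1+\alpha}$, far below $\varepsilon(c\delta_Q)$. The lower bound in (1) needs the same qualification.

The next result shows that the source classifier used by FGK cannot in general attain the minimax rate.

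**Proposition 1 (Nearest Neighbors).** *Let $\beta_P>0$ and $\zeta=(2\beta_P+d)/(\beta_P+d)$. Suppose that*
$$\rho\le t\le c(\delta_Q\wedge\delta_P^{1/\gamma}),\qquad Ct^{d/\beta}\le\mu\le c\big\{t^\alpha\wedge t^{-1}\varepsilon(t)(\delta_Pt^{-\gamma})^\zeta\big\}.$$
*Let $\hat h_k$ be the source $k$-nearest-neighbor classifier, in the Euclidean or supremum norm, for any deterministic $k$. Every classifier of the form $\Phi(x,\mathcal D_Q,\hat h_k(x))$ has worst-case expected excess risk $\gtrsim t\mu$ over $\Pi(\beta,\varepsilon)$.*

As an illustration, take $d=2$, $\alpha=0$, $\beta=\gamma=1$, $\beta_P=1/5$, $\varepsilon(z)=z^2$ and $n_P=n_Q^2$. Up to logarithmic factors, the rates are as follows.

| Quantity | Rate |
|---|---|
| Upper bound in (1), equal to the target-only rate | $n_Q^{-1/4}$ |
| Lower bound for nearest-neighbor TAB | $n_Q^{-9/22}$ |
| Minimax rate, attained by $\hat h_{PV}$ | $n_Q^{-5/12}$ |
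| Lower bound in (1) | $n_Q^{-1/2}$ |

### 4.3. Optimal Cost of Adaptation

An adaptive classifier should also perform well when the target is rougher than expected and the source is perfect. For $\beta_0\le\beta$, let $\mathcal R_0$ denote the Cai–Wei rate $(\rho\wedge\delta_Q)^{1+\alpha}$ computed with $\beta_0$ in place of $\beta$. By Theorem 3, $\hat h_{PV}$ has risk at most $\ell^C\mathcal R_0$ over $\Pi(\beta_0,0)$.

**Theorem 5 (Adaptive Lower Bound).** *Let $0<\beta_0\le\beta$ and $\beta_P\le\gamma\beta_0$. For every $\varepsilon$,*
$$\mathcal R\big(\Pi(\beta,\varepsilon)\cup\Pi(\beta_0,0)\big)+\omega(\beta_0)\gtrsim\ell^{-2}\Psi(c\delta_Q)+\mathcal R_0.$$

For doubling $\varepsilon$, the classifier $\hat h_{PV}$ is thus optimal over the union, up to logarithmic factors and $\omega(\beta_0)$. When $\beta_0<\beta$, this remainder is polynomially smaller than $\omega(\beta)$.

**Corollary 2.** *Let $\varepsilon(z)=z^{1+a}$ with $d/\beta<a<d/\beta_0$, and let $0<\beta_P\le\gamma\beta_0$. Suppose $\log n_P\lesssim\log n_Q$ and $\delta_P^{(1+\alpha)/\gamma}\le\delta_Q^{1+a}$. Then*
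$$\mathcal R(\Pi(\beta,\varepsilon))\vee\mathcal R(\Pi(\beta_0,0))\le\ell^Cn_Q^{-\frac{1+a}{2+d/\beta}},\qquad \mathcal R\big(\Pi(\beta,\varepsilon)\cup\Pi(\beta_0,0)\big)\approx n_Q^{-\frac{1+a}{2+a}},$$
*and $\hat h_{PV}$ attains the latter rate.*

To see this, split the supremum defining $\varepsilon^*$ at $t=\delta_P^{1/\gamma}$. This gives $\varepsilon^*(z)\asymp z^{1+a}$ for $\delta_Q\le z\le1$. Also, $\mathcal R_0\le\delta_P^{(1+\alpha)/\gamma}$. Theorems 3 and 5 now apply, and $\omega(\beta_0)$ is negligible.

Consequently, no data-driven threshold preserves the oracle guarantee of TAB in general. The classifier cannot tell a small region where the source is wrong from a fine feature of the target that only the source reveals.

## 5. Conclusion

An unreliable source imposes two costs beyond its ambiguity level. Errors below the source's resolution are amplified by $\delta_P/t^\gamma$. When the target smoothness is unknown, correcting the source also requires a test, at cost $1/(n_Qu)$ at margin $u$. Peeling followed by validation pays these two costs, and our lower bounds show that both are necessary.

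We have not determined the exact logarithmic factors, or the minimax rate with known $\beta$ when it lies below $\omega(\beta)$. Smoothness above one and unequal supports are also left open.

## References

- Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019). An adaptive nearest neighbor rule for classification. *NeurIPS*.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.* 49.
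- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk conversion and minimax adaptation. arXiv:2611.08876.
- Fan, J., Gao, C. and Klusowski, J. M. (2025). Robust transfer learning with unreliable source data. *Ann. Statist.* 53. arXiv:2310.04606.
- Globus-Harris, I., Kearns, M. and Roth, A. (2022). An algorithmic framework for bias bounties. *FAccT*.
- Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.
- Hanneke, S. and Kpotufe, S. (2019). On the value of target data in transfer learning. *NeurIPS*.
- Hanneke, S. and Kpotufe, S. (2024). Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.
- Hanneke, S., Kpotufe, S. and Mahdaviyeh, Y. (2023). Limits of model selection under transfer learning. *COLT*.
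- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Liu, R., Li, K. and Shang, Z. (2020). A computationally efficient classification algorithm in posterior drift model: phase transition and minimax adaptivity. arXiv:2011.04147.
- Locatelli, A., Carpentier, A. and Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.
- Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. *Ann. Statist.* 49.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

## Appendix A: Proof of the General Convergence Theorem

Lemmas 1–4 are stated where they are first needed and proved in Appendix C.

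**Lemma 1 (Sign Test).** *Let $(X_i,Z_i)$, $i\le n\le N$, be i.i.d. with $Z_i\in\{-1,1\}$, and put $\kappa=32\ell^2/n$. Let $\mathcal A$ consist of one fixed set, or of all intersections of balls with one fixed set. With probability at least $1-N^{-3}$, for all $A\in\mathcal A$ and $y=\pm1$:*

- *(T0) $\big|\sqrt{N_y(A)}-\sqrt{n\,\mathbb P(X\in A,Z=y)}\big|\le\ell$.*
- *(T1) If the test on $A$ returns $y$, then $y\,\mathbb E[Z\mathbf 1_A(X)]>0$.*
- *(T2) If it does not return $y$, then $y\,\mathbb E[Z\mathbf 1_A(X)]\le\sqrt{\kappa\,\mathbb P(X\in A)}$.*

**Proof of (4).** If $h_\tau$ reverses a correct prediction, then $|\hat f-f|>\tau$ and $|\hat f-f|\ge|f|$. If it retains a wrong prediction with $|f|>2\tau$, then $|\hat f-f|\ge|f|-\tau>\tau\vee|f|/2$. These errors together cost at most $2D(\tau)$. The remaining errors cost at most $e_h(2\tau)$. ∎

**Proof of Theorem 1.** Work on the event where Lemma 1 holds for every layer. Reversing $h$ on $L_i$ lowers the risk by $\Gamma_i=-\int_{L_i}hf\,dQ$. By (T1), every reversed layer has $\Gamma_i>0$. Hence $\mathcal E_Q(\hat h_V)\le\mathcal E_Q(h)$. Similarly, for $u=2^{-k}$ with $1\le k\le\lceil\log_2N\rceil$,
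$$\mathcal E_Q(\hat h_V)\le\mathcal E_Q(h_u)+\sum_{i\le k:\ L_i\text{ not reversed}}\Gamma_i.$$

Fix $i\le k$. Put $z=2^{-i}$, and let $D_i$ be the contribution of $L_i$ to $D(u/2)$. Since $-h\hat f>z\ge u$ on $L_i$, we have $\Gamma_i\ge zQ(L_i)/2-D_i$. If $L_i$ is not reversed, (T2) gives
$$\Gamma_i\le\sqrt{\kappa Q(L_i)}\le\frac{zQ(L_i)}4+\frac\kappa z\le\frac{\Gamma_i+D_i}2+\frac\kappa z.$$
Thus $\Gamma_i\le D_i+2\kappa/z$. Summing and using (4),
$$\mathcal E_Q(\hat h_V)\le e_h(2u)+3D(u/2)+4\kappa/u.$$

Given $\tau$, apply this with the power of two $u\in[2\tau,4\tau)$. If $u\ge1$, use instead $\mathcal E_Q(h)=e_h(8\tau)$. If $u$ lies below the grid, the claimed bound exceeds one. ∎

## Appendix B: Proofs in Non-parametric Classification

### B.1. Proof of Theorem 2

We use a covering inequality that is classical in kernel regression.

**Lemma 2 (Covering).** *For a finite measure $\nu$ on $\mathbb R^d$, a function $w\ge0$, and numbers $r,\theta>0$ and $u\ge0$,*
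$$\nu\Big\{x:\int_{B(x,r)}w\,d\nu\ge\theta\,\nu(B(x,r))\Big\}\le\frac{2^d}\theta\int w\,d\nu,\tag{5}$$
$$\nu\{x\in B(x_0,r):\nu(B(x,r))\le u\}\le2^du\quad\text{for every }x_0.\tag{6}$$

Let $\kappa$ be as in Lemma 1 for one source fold. If the folds are empty or $\kappa>1$, then $n_P\lesssim\ell^3$. In that case $\rho\ge\ell^{-C}$, and the theorem follows from the margin assumption. We may therefore assume $32/n_P\le\kappa\le1$ and $\kappa\lesssim\ell^3/n_P$.

The set $U_{j-1}$ is independent of fold $j$, and $S_j^y$ is independent of fold $0$. By $3J$ conditional applications of Lemma 1, all tests in Steps I and II satisfy (T1) and (T2) with probability at least $1-N^{-2}$. We work on this event.

**I. Localization.** Let $t_0=C_0\kappa^{\beta/(2\gamma\beta+d)}$ with $C_0$ large, and fix $t\in[t_0,1]$. We bound the errors on $G=\{x\in\Omega:t<f(x)\le2t\}$. The argument for negative $f$ is symmetric.

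Let $r_*=r_{j_*}$ be the largest grid radius with $C_\beta(3r_*)^\beta\le t/2$. It exists because $r_1\le\kappa$ and $t\ge C_0\kappa^\beta$, and it satisfies $r_*\asymp t^{1/\beta}$. Put
$$G_i=\{x\in\Omega:\operatorname{dist}(x,G)\le ir_*\},\qquad E=G_3\cap\Omega^-,\qquad s=C_\gamma(t/2)^\gamma.$$
Since $t/2\le f\le3t$ on $G_3$,
$$P(E)\lesssim\varepsilon(3t)/t,\qquad g\ge s\ \text{ on }G_3\setminus E.\tag{7}$$
By the choice of $C_0$, every $x_0\in G$ satisfies
$$P(B(x_0,r_*))\ge4\kappa\vee2^{d+5}\kappa/s^2.\tag{8}$$

**II. Removal of strong wrong signals.** Let $r_0=r_{j_0}$ be the smallest grid radius that is at least $\kappa^{1/(2\beta_P+d)}$. Put $A=(2C_P\vee1)r_0^{\beta_P}$. Then $A\lesssim\ell\delta_P$ and $\kappa\le A^2r_0^d$. Define $T=G_2\cap U_{j_0}\cap\{g<-A\}$ if $j_0<j_*$, and $T=\emptyset$ otherwise. We claim that
$$\int_T|g|\,dP\lesssim A\,P(E).\tag{9}$$

Partition space into cubes of side $r_0$. For each cube $V$ meeting $T$, choose $x_V\in V\cap T$ and let $B_V=B(x_V,r_0)\supset V$. Smoothness gives $g\le-A/2$ on $B_V\cap\Omega$. This set lies in $G_3$, and hence in $E$.

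The test at $x_V$ was inconclusive at stage $j_0$. By (T2), the integral $I_V=\int_{B_V\cap U_{j_0-1}}|g|\,dP$ satisfies
$$I_V\le\sqrt{\kappa P(B_V\cap U_{j_0-1})}\le\sqrt{2\kappa I_V/A}.$$
Therefore
$$\int_{V\cap T}|g|\,dP\le I_V\le\frac{2\kappa}A\le2Ar_0^d\lesssim A\,P(B_V\cap E).$$
The balls $B_V$ have bounded overlap, so summing proves (9).

**III. The contaminated set.** Define $w=(s+A)\mathbf 1_E+|g|\mathbf 1_T$ and $W_j(x)=B(x,r_j)\cap U_{j-1}\cap\Omega$. For $x\in G_1\setminus E$ and $j\le j_*$,
$$g\ge s-w\quad\text{on }W_j(x).\tag{10}$$
Indeed, let $x'\in W_j(x)\subset G_2$. The inequality is clear if $x'\notin E$ or $g(x')\ge-A$. Otherwise, since $g(x)>0$, smoothness forces $\|x-x'\|>r_0$. Then $j>j_0$, so $x'\in T$ and (10) again holds.

Now let
$$F=E\cup\bigcup_{j\le j_*}\Big\{x\in U_{j-1}:\int_{W_j(x)}w\,dP\ge\frac s2P(W_j(x))\Big\}.$$
For each $j$, apply (5) to the restriction of $P$ to $U_{j-1}$. Together with (9), this gives
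$$P(F)\lesssim J(1+A/s)P(E).\tag{11}$$

If $x\in(G_1\setminus F)\cap U_{j-1}$ and $j\le j_*$, then (10) yields $\int_{W_j(x)}g\,dP>\frac s2P(W_j(x))$. By (T1), such a point is not settled with label $-1$. Thus
$$S_{j_*}^{-1}\cap G_1\subset F.\tag{12}$$
If $x\in G_1\setminus F$ is still unsettled after stage $j_*$, then (T2) gives $P(W_{j_*}(x))\le4\kappa/s^2$. Apply (6) to the restriction of $P$ to $U_{j_*-1}$, and use (8). For every $x_0\in G$,
$$P\big(B(x_0,r_*)\setminus(S_{j_*}^{+1}\cup F)\big)\le2^{d+2}\kappa/s^2\le\tfrac18P(B(x_0,r_*)).\tag{13}$$

**IV. The vote.** Suppose $x_0\in G$ is misclassified. There are two cases.

- The label $-1$ wins at some $j\le j_*$. By (T1) and (12), $F$ contains at least half the mass of $B(x_0,r_j)$.
- Otherwise, $+1$ does not win at $j_*$. By (T2) and (8), at least a quarter of the mass of $B(x_0,r_*)$ lies outside $S_{j_*}^{+1}$. By (13), at least an eighth lies in $F$.

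Apply (5) with $w=\mathbf 1_F$ at each radius, and then use (11) and (7):
$$Q\big(G\cap\{\hat h^Pf<0\}\big)\lesssim J\,P(F)\lesssim\ell^3H(3t)/t.$$

**V. Summation.** Combining this with the margin assumption, the errors on $\{t<|f|\le2t\}$ cost at most $C\ell^3\varphi(3t)$. Sum over the $O(\ell)$ values $t=2^{-i}(z\wedge1)\ge t_0$ with $i\ge1$. Each of them has $3t\le2z$. The remaining errors cost at most
$$C(z\wedge t_0)^{1+\alpha}\le\ell^C(z\wedge\rho)^{1+\alpha}\le\ell^C\varepsilon^*(z).\qquad∎$$

### B.2. Proof of Theorem 3

**Lemma 3 (Target Estimator).** *There is an estimator $\hat f$ with values in $[-1,1]$, using $\lfloor n_Q/2\rfloor$ observations and no model parameters, such that $\sup_\Omega|\hat f-f|\le C_1\ell\delta_Q$ with probability at least $1-N^{-3}$.*

On this event, $D(\tau)=0$ for $\tau\ge C_1\ell\delta_Q$. Part 1 follows from (4) and Theorem 2. Part 2 follows from Theorems 1 and 2 with $u=16\tau$. The failure events contribute $O(N^{-2})$, which is absorbed because $\varepsilon^*(\delta_Q)\ge(\rho\wedge\delta_Q)^{1+\alpha}\ge N^{-2}$. ∎

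### B.3. Proofs of Theorems 4 and 5

The following lemma lets a mostly positive source imitate an everywhere negative one.

**Lemma 4 (Moment Matching).** *Let $K\ge1$ be an integer and $0<16K^2s\le A$. There are probability measures $\nu_0$ on $[-A,-s]$ and $\nu_1$ on $[-A,s]$ whose moments agree through order $K$, and such that $\nu_1(\{s\})\ge1-8K^2s/A$.*

**Proposition 2.** *Let $m(t)=t^\alpha\wedge H(t)/(\ell^2t)$. For suitable constants $c,C$:*

1. *$\mathcal R(\Pi(\beta,\varepsilon))\gtrsim(\rho\wedge\delta_Q)^{1+\alpha}$.*
2. *If $t\le c\delta_Q$ and $Ct^{d/\beta}\le\mu\le cm(t)$, then $\mathcal R(\Pi(\beta,\varepsilon))\gtrsim t\mu$.*
3. *In the setting of Theorem 5, if $t\le c$ and $Ct^{d/\beta_0}\le\mu\le c\{m(t)\wedge(n_Qt^2)^{-1}\}$, then $\mathcal R(\Pi(\beta,\varepsilon)\cup\Pi(\beta_0,0))\gtrsim t\mu$.*

Part 1 is the known perfect-source bound. We include it because the same construction gives it.

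**Proof.** We choose $C$ large first and then $c$ small. An *island* is a closed cube of side $r$. Its *moat* is the rest of the concentric open cube of side $3r$.

**Construction for parts 1 and 2.** Take $r^d=Ct^{d/\beta}$. In part 1, take $t=c(\rho\wedge\delta_Q)$ and $\mu=c't^\alpha$, with $c'$ small and then $c$ small enough that $\mu\ge r^d$. This is possible because $\alpha\beta<d$.

Place $\lfloor\mu/r^d\rfloor$ islands at the centers of distinct grid cubes of side $6r$ in $[0,1]^d$, and remove their moats to obtain $\Omega$. Give each island an independent fair bit $\sigma_k$. On island $k$, set $f=t$ if $\sigma_k=1$ and $f=-t$ if $\sigma_k=0$. Set $f=0$ elsewhere.

**Construction for part 3.** Place one island with $r^d=\mu$ at the center of $[0,1]^d$. Let $R=6r\vee(Ct^{d/\beta})^{1/d}$. Obtain $\Omega$ by removing the island's moat and the moat of the concentric cube of side $R$. Call the region between the two moats the *plateau*. Define $f$ on the island by a fair bit as before. Set $f=t$ on the plateau and $f=0$ outside.

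In all parts, both marginals are uniform on $\Omega$.

**Construction of the source.** For small constants $c_0,c_1$ with $c_1^2\le c_0$, put
$$s=2C_\gamma t^\gamma,\qquad b=n_P^{-\frac1{2\beta_P+d}},\qquad A=c_1b^{\beta_P}=c_1\delta_P,\qquad K=\lceil\log_2(4\cdot3^dn_P)\rceil.$$
Set $g=s$ off the islands. On island $k$, use the first of the following cases that applies.

- **(a)** If $n_Pr^ds^2\le c_0$, set $g=(2\sigma_k-1)s$. Part 1 always falls in this case.
- **(b)** If $16K^2s\le A$, then $r>b$, because (a) fails and $n_Pb^dA^2\le c_0$. Put a regular grid with mesh in $[b/2,b]$ on the island. Assign independent values with law $\nu_{\sigma_k}$ to its vertices, and interpolate multilinearly.
- **(c)** Otherwise, set $g=-s$ for both values of $\sigma_k$.

**Verify Strong Density Condition.** The moats remove at most half the volume, so the density lies in $[1,2]$. Each moat is bordered on both sides by parts of $\Omega$ whose thickness is at least a fixed fraction of the moat's width. Hence $\lambda(B(x,u)\cap\Omega)\ge c(d)u^d$ for $x\in\Omega$ and $u\le1$.

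**Verify Margin Assumption.** The only nonzero value of $|f|$ is $t$. It is taken on mass $O(\mu)$ in parts 1 and 2, and on mass $O(\mu+t^{d/\beta})$ in part 3. Since $\alpha\beta<d$, this is at most $C_\alpha t^\alpha$.

**Verify Smoothness Condition.** The function $f$ changes only across moats. It is $\beta$-Hölder in parts 1 and 2. In part 3 it is $\beta$-Hölder if $\sigma_1=1$, and $\beta_0$-Hölder if $\sigma_1=0$.

The restrictions $\beta_P\le\gamma\beta$ and, in part 3, $\beta_P\le\gamma\beta_0$ give $2s\le C_Pr^{\beta_P}$. This handles $g$ in cases (a) and (c). In case (b), within an island,
$$|g(x)-g(x')|\le2A\wedge\frac{4dA}b\|x-x'\|\le4dc_1\|x-x'\|^{\beta_P}.$$
Across a moat, the difference is at most $2A\le2c_1r^{\beta_P}$.

**Verify Ambiguity Level.** Only islands with $\sigma_k=1$ contain unreliable points. Their expected unreliable fraction is zero in case (a) and one in case (c). In case (b), a grid cell is reliable if all its vertices have value $s$, so the fraction is at most $1\wedge2^{d+3}K^2s/A$. In every case it is at most $C'\ell^2/(1+\delta_Pt^{-\gamma})$.

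In parts 2 and 3, the bound $\mu\le cm(t)$ therefore gives $\mathbb E[tQ(\Omega^-)]\le\varepsilon(t)/8$. Since $|f|=t$ on $\Omega^-$, Assumption 2 holds as soon as $tQ(\Omega^-)\le\varepsilon(t)$. By Markov's inequality, the random pair $(Q,P)$ lies in the required class with probability at least $7/8$. In part 1 it always does. In part 3, a pair with $\sigma_1=0$ has no unreliable points and belongs to $\Pi(\beta_0,0)$.

**Verify Indistinguishability.** Condition on the parameters of all islands except $k$, and compare $\sigma_k=0$ with $\sigma_k=1$. The target samples have Kullback–Leibler divergence $O(n_Qr^dt^2)$, so their total variation distance is at most $1/4$. The same argument handles the source in case (a). In case (c), the two source laws coincide.

In case (b), change the vertex laws from $\nu_0$ to $\nu_1$ one at a time. Conditionally on all other vertices, write $g=g_0+\theta\phi$, where $\theta$ is the current vertex value and $\phi\in[0,1]$ is its basis function. We have $|g_0|\le A\le1/2$. Relative to $g_0$, the source likelihood ratio is
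$$\prod_{i\le n_P}(1+\theta Z_i),\qquad Z_i=\frac{Y_i\phi(X_i)}{1+Y_ig_0(X_i)}.$$
Under $g_0$, the $Z_i$ are independent and centered, with variance $v\lesssim b^d$. Hence $n_PvA^2\le1/4$ for small $c_1$.

The products $\prod_{i\in S}Z_i$ are orthogonal, and the first $K$ moments of $\theta$ agree. The squared $L^2$ distance between the two mixed likelihood ratios is therefore at most
$$\sum_{j>K}\binom{n_P}jv^j(2A^j)^2\le4\sum_{j>K}4^{-j}\le4\cdot4^{-K}.$$
Each replacement thus costs at most $2^{-K}$ in total variation. An island has at most $(3/b)^d\le3^dn_P$ vertices, so the total is at most $1/4$.

**Risk bound.** The two joint data laws are at total variation distance at most $1/2$. Under our prior, any classifier therefore errs at each island point with probability at least $1/4$. Its loss on the islands is always at most $\Lambda=tQ(\text{islands})\ge t\mu/2$. Discarding the pairs outside the class leaves an expected loss of at least $\Lambda/4-\Lambda/8$. ∎

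**Proof of Theorem 4.** For every $t$,
$$\varphi(t)\le(t\wedge\rho)^{1+\alpha}+\ell^2\,t\,m(t).\tag{14}$$
Let $t\le c\delta_Q$. Either part 2 of Proposition 2 applies with $\mu=cm(t)$, or $tm(t)\lesssim t^{1+d/\beta}\le\omega(\beta)$. Part 1 bounds the first term of (14). Take the supremum over $t$. ∎

**Proof of Theorem 5.** Let $V$ denote the left side of the theorem. Part 1 of Proposition 2, applied with $\beta_0$ and with $\beta$, gives $\mathcal R_0+(\rho\wedge\delta_Q)^{1+\alpha}\lesssim V$. We first show that
$$tm(t)\wedge\frac1{n_Qt}\lesssim V\qquad\text{for all }t>0.\tag{15}$$
If $t\ge cn_Q^{-\beta_0/(2\beta_0+d)}$, then $1/(n_Qt)\lesssim\omega(\beta_0)$. Otherwise, take $\mu=c\{m(t)\wedge(n_Qt^2)^{-1}\}$. Either part 3 applies, or $t\mu\lesssim t^{1+d/\beta_0}\le\omega(\beta_0)$. This proves (15).

For $t\le c\delta_Q$ we also have $tm(t)\lesssim V$. Indeed, either part 2 applies, or $tm(t)\lesssim t^{1+d/\beta}\le1/(n_Qt)$ and (15) applies.

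Since $\omega(\beta)\le\delta_Q^{1+\alpha}$, every $t$ satisfies $(t\wedge\rho)^{1+\alpha}\wedge(n_Qt)^{-1}\le(\rho\wedge\delta_Q)^{1+\alpha}$. Setting $V'=C\ell^2V$ and using (14), we obtain
$$\varphi(t)\le V'\ \text{ for }t\le c\delta_Q,\qquad \varphi(t)\wedge\frac1{n_Qt}\le V'\ \text{ for all }t.$$
At $u=c\delta_Q\vee(2n_QV')^{-1}$, these inequalities give $\varepsilon^*(u)\le V'$ and $1/(n_Qu)\le2V'$. Hence $\Psi(c\delta_Q)\le3V'$. ∎

### B.4. Proof of Proposition 1

Use the support and targets from part 2 of Proposition 2, with $s=2C_\gamma t^\gamma$. Define $r_s$ by $n_Pr_s^ds^2=c_0$ for a small constant $c_0$. Since $t\ge\rho$, we have $r_s\le r$. Let $M$ be a large constant depending only on $d$. Balls in this proof use the norm of the nearest-neighbor rule.

Set $g=-Ms$, except on islands with $\sigma_j=1$. Tile each such island by equal cubes whose diameter is at most $r_s/2$ and comparable to $r_s$. On a tile with center $x'$, put
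$$g(x)=s-c_1(b-\|x-x'\|)_+^{\beta_P},$$
where $b$ is chosen to make the tile average equal to $-Ms$. Then $b^{\beta_P+d}\asymp sr_s^d$, so
$$(b/r_s)^d\asymp(s/\delta_P)^\zeta.$$
The hypothesis on $t$ makes this ratio small, so the spike fits inside its tile. Smoothness holds for small $c_1$ and large $C$, as before. Only the spikes are unreliable, so the bound on $\mu$ gives Assumption 2.

Let $x\in\Omega$ and $u\ge r_s$. We have $g\le s$, and every tile meeting $B(x,u/2)$ lies in $B(x,u)$. Therefore
$$\int_{B(x,u)}g\,dP\le sP(B(x,u))-(M+1)sP(B(x,u/2))\le0,$$
where the last step uses the strong density condition and the choice of $M$.

Condition on the distance $u$ from $x$ to its $(k+1)$st source neighbor, with $u=\infty$ if $k=n_P$. The sum of the $k$ nearest labels is then distributed as a sum of i.i.d. signs whose mean is the average of $g$ over $B(x,u)$.

- If $k\le s^{-2}$, this mean is at most $k^{-1/2}\wedge\frac12$. The sum is negative with probability bounded below, by the Berry–Esseen theorem for large $k$ and directly for bounded $k$.
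- If $k>s^{-2}$, Markov's inequality gives $u\ge r_s$ with probability at least $1/2$. On that event the mean is nonpositive, and the sum is negative with probability at least $1/4$.

Thus $\mathbb P(\hat h_k(x)=-1)\ge c$ for every $x\in\Omega$ and every $\sigma$. By independence of the two samples, the expected risk is at least $c$ times that of the target-only classifier $\Phi(x,\mathcal D_Q,-1)$. The target total variation bound in Proposition 2 shows that the latter risk, averaged over $\sigma$, is $\gtrsim t\mu$. ∎

## Appendix C: Auxiliary Results

**Proof of Lemma 1.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a class of events with shatter coefficient $\mathbb S$, probabilities $p$ and empirical frequencies $\hat p$. Each of $\sup(p-\hat p)/\sqrt p$ and $\sup(\hat p-p)/\sqrt{\hat p}$ is at most
$$2\sqrt{\{\log\mathbb S(2n)+\log(4/\delta)\}/n}$$
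with probability at least $1-\delta$. Together they bound $|\sqrt{\hat p}-\sqrt p|$ by the same quantity.

For the events $A\times\{y\}$ we have $\mathbb S(2n)\le2(2n+1)^{2d}$. Taking $\delta=N^{-3}/2$ proves (T0) for large $N$, and (T1) follows.

Write $p_y=\mathbb P(X\in A,Z=y)$. If the test does not return $y$, then $\sqrt{p_y}-\sqrt{p_{-y}}\le4\ell/\sqrt n$. Multiplying by $\sqrt{p_y}+\sqrt{p_{-y}}\le\sqrt{2\,\mathbb P(X\in A)}$ gives (T2). ∎

**Proof of Lemma 2.** The ball $B(x_0,r)$ is a union of $2^d$ cubes of side $r$. Each cube is contained in $B(x,r)$ for every one of its points $x$. This proves (6), and also
$$\int_{B(x_0,r)}\frac{d\nu(x)}{\nu(B(x,r))}\le2^d.$$
By (6) with $u=0$, the denominator vanishes only on a null set. Fubini's theorem now bounds the integral of the local averages of $w$ by $2^d\int w\,d\nu$. Markov's inequality gives (5). ∎

**Proof of Lemma 3.** We intersect confidence intervals as in Goldenshluger and Nemirovski (1997). For $r\in\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$, let $N_r$ and $\bar Y_r$ be the count and mean label in $B(x,r)$. Let $I_r=[\bar Y_r\pm4\ell/\sqrt{N_r}]\cap[-1,1]$, with $I_r=[-1,1]$ if $N_r=0$. Define $\hat f(x)$ as the midpoint of $\bigcap_{r'\le r}I_{r'}$ for the largest $r$ that makes this intersection nonempty.

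Put $n=\lfloor n_Q/2\rfloor$. The claim is trivial if $n\le C\ell^2$, so assume otherwise, and work on (T0) with $x\in\Omega$. The vector $(\sqrt{N_{+1}},\sqrt{N_{-1}})$ for $B(x,r)$ is within Euclidean distance $\sqrt2\ell$ of its population version. The sine of the angle between them is therefore at most $\sqrt2\ell/\sqrt{N_r}$.

A vector with polar angle $\theta$ corresponds to the mean label $\cos2\theta$, and $|\cos2\theta-\cos2\theta'|\le2|\sin(\theta-\theta')|$. Hence
$$|\bar Y_r-f(x)|\le\frac{3\ell}{\sqrt{N_r}}+C_\beta r^\beta,\qquad \big|\sqrt{N_r}-\sqrt{nQ(B(x,r))}\big|\le\sqrt2\,\ell.$$

Let $r^\circ$ be the largest grid radius below $c(\ell^2/n)^{1/(2\beta+d)}$. With $c$ small and then $C$ large, we have $N_{r^\circ}\asymp n(r^\circ)^d$, and $C_\beta r^\beta\sqrt{N_r}\le\ell$ for all $r\le r^\circ$. Thus $f(x)\in I_r$ for those radii, and $\hat f(x)\in I_{r^\circ}$. It follows that
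$$|\hat f(x)-f(x)|\le\frac{8\ell}{\sqrt{N_{r^\circ}}}\lesssim(\ell^2/n)^{\frac\beta{2\beta+d}}\lesssim\ell\delta_Q.\qquad∎$$

**Proof of Lemma 4.** Let $T(x)=T_K\big(1+2(x+s)/(A-s)\big)$, where $T_K$ is the Chebyshev polynomial of degree $K$. There are nodes $-s=x_0>\dots>x_K=-A$ with $T(x_i)=(-1)^i$.

Lagrange interpolation gives weights $w_i$ such that $q(s)=\sum_iw_iq(x_i)$ for every polynomial $q$ of degree at most $K$. They satisfy $\sum_iw_i=1$. Since $s>x_0$, the sign of $w_i$ is $(-1)^i$. Using $\operatorname{arccosh}(1+y)\le\sqrt{2y}$ and $\cosh u\le1+u^2$ for $0\le u\le1$,
$$\sum_i|w_i|=T(s)\le\cosh\big(4K\sqrt{s/A}\big)\le1+16K^2s/A.$$
Thus $W=\sum_{w_i<0}|w_i|\le8K^2s/A$. Writing $\delta_x$ for the point mass at $x$, the measures
$$\nu_0=\frac1{1+W}\sum_{w_i>0}w_i\delta_{x_i},\qquad \nu_1=\frac1{1+W}\Big(\delta_s+\sum_{w_i<0}|w_i|\delta_{x_i}\Big)$$
have the required properties. ∎
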